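# Non-reversibility generically separates bounded dynamical signals from unknown reversible noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic difficulty in the analysis of neural recordings is that noise can be as large, as slow and as widely shared as the dynamics of interest. It has been proposed that the arrow of time can tell them apart. Here, we prove a general form of this proposal for additive noise that is independent of the signal and reversible in law, but otherwise unknown. For stationary latent processes with continuous paths, we obtain a dichotomy. If the process is reversible, separation is impossible. If it is non-reversible, however weakly, then the entire law of the centered signal can be recovered for almost every bounded readout drawn from a Gaussian measure of full support. A single output channel suffices. The signal is selected by minimizing a Mahler measure, which also gives a consistent estimator from independent trials when a bound on the signal is known. For deterministic dynamics, no selection is needed. We consider any smooth flow with a generic readout, or a generic flow with a nonzero linear readout, started from any compactly supported law without atoms or mass at equilibria. Under stationary reversible noise, every observable flow model of bounded dimension that fits the data produces the same signal law, up to a random constant offset.

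## 1 Introduction

Population activity is commonly described as a latent dynamical process corrupted by noise. Such a description has empirical content only if something distinguishes the two terms. In the brain, where trial-to-trial variability is correlated across both neurons and time, it is not obvious what that should be.

One class of approaches specifies the form of the noise. Gaussian process factor analysis (GPFA; Yu et al., 2009), for example, takes it to be Gaussian, white and private to each neuron. Any slow shared fluctuation is then assigned to the latent state. A second class leaves the noise distribution unknown, but requires independence between two blocks of coordinates or across time (Gassiat et al., 2022; Hälvä et al., 2021). These methods have strong identifiability guarantees, which do not cover noise correlated across all channels and lags.

Rutten et al. (2020) suggested a different criterion: trajectories that follow a flow field have a direction, whereas noise tends not to. They built non-reversible Gaussian process (GP) priors into GPFA, and the resulting model, GPFADS, separated a Van der Pol oscillator from a distractor with matched timescales. In that experiment, the distractor was Gaussian and occupied its own subspace. It has remained unclear how much the criterion can deliver on its own. The natural guess is that it reveals only the time-asymmetric statistics of the signal, since the noise could be responsible for all the others. For Gaussian signals, this guess is correct (Section 2).

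We show that the typical nonlinear situation is very different. We assume only that the noise is additive, independent of the signal and reversible. For a generic bounded readout of a stationary, continuous latent process, *any* departure from reversibility determines the *whole* law of the centered signal, including its marginals and autocorrelations (Section 3.3). No Markov property or parametric form is needed. We then prove that generic smooth autonomous systems with non-atomic initial conditions are identifiable, up to an offset, among all observable flow models of bounded dimension. This holds for arbitrarily short trials (Section 3.4). To our knowledge, these are the first results that recover a nonparametric signal law from the reversibility of the noise alone.

## 2 Background: signal, noise and time reversal

**Notation** Time ranges over a finite grid, a window $[-T,T]$ or the real line, always symmetric about zero. Time reversal is $(Rx)(t)=x(-t)$. We write $\overset{d}{=}$ for equality of finite-dimensional laws, and call $x$ *reversible* if $Rx\overset{d}{=}x$. A process is *bounded* if it has a deterministic bound. On a grid of $L$ points, an $\mathbb R^N$-valued process has transform

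$$\Phi_x(u)=\mathbb E\exp\Big(\sum_t u(t)^\top x(t)\Big).$$

This is always defined for imaginary $u$. It is entire on $\mathbb C^{NL}$ if $x$ is bounded.

We study the model

$$y(t)=x(t)+n(t),\qquad x(t)=h(z(t)),\qquad Rn\overset{d}{=}n, \tag{1}$$

with latent state $z(t)\in\mathbb R^M$, readout $h:\mathbb R^M\to\mathbb R^N$, and noise $n$ independent of $z$. We impose no moment, mixing or smoothness condition on $n$.

In GPFADS, $h$ is linear and $z$ is a GP built from planar kernels

$$K(\tau)=\begin{pmatrix}\sigma_1^2&\sigma_1\sigma_2\rho\\ \sigma_1\sigma_2\rho&\sigma_2^2\end{pmatrix}f(\tau)+\alpha\sigma_1\sigma_2\sqrt{1-\rho^2}\begin{pmatrix}0&1\\-1&0\end{pmatrix}\mathcal H[f](\tau), \tag{2}$$

where $f$ is a scalar kernel, $\mathcal H$ is the Hilbert transform and $|\alpha|\le1$.

Such signals cannot be recovered from Eq. 1. The even part $K_e(\tau)=\frac12[K(\tau)+K(-\tau)]$ of a stationary kernel is itself the kernel of a reversible GP. If $K$ and $K'$ have the same odd part, then

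$$K+K'_e=K'+K_e,$$

so the two signals generate identical data under suitable noises. For instance, the choices $\alpha=1$, $\rho=0$, $\sigma_1=1/\sigma_2=s$ are indistinguishable for different $s$. Yet the non-reversibility index of Rutten et al., here $\zeta=[2/(s^4+s^{-4})]^{1/2}$, ranges over all of $(0,1]$.

## 3 Separation by non-reversibility

We first derive a constraint on the signal that does not involve the noise. We solve it explicitly in a planar example, and then turn to general processes and to autonomous systems.

### 3.1 Cancelling the noise

Call a bounded process $x'$ **compatible** with $y$ if $y+Rx'$ is reversible when $x'$ is drawn independently of $y$. This condition can be checked from the law of the data. It includes every bounded alternative explanation: if $y\overset{d}{=}x'+n'$ with $n'$ independent and reversible, then $x'$ is compatible. In particular, a bounded true signal is compatible.

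On any finite symmetric grid, $y+Rx'$ has characteristic function $\Phi_x(iu)\Phi_n(iu)\Phi_{x'}(iRu)$. The factor $\Phi_n(iu)=\Phi_n(iRu)$ is nonzero near $u=0$ and can be cancelled there. For bounded $x$, analytic continuation then shows that compatibility is equivalent to

$$\Phi_x(u)\,\Phi_{x'}(Ru)=\Phi_x(Ru)\,\Phi_{x'}(u)\quad\text{for all complex }u. \tag{3}$$

With independent summands, this reads

$$x+Rx'\overset{d}{=}Rx+x'. \tag{4}$$

Thus, the data reveal the ratio $\Phi_x(u)/\Phi_x(Ru)$. The question is whether the ratio determines its numerator.

### 3.2 Planar mechanical systems

Consider $x=(q,\dot q)$, as for the pendulum and the Duffing and Van der Pol oscillators, and suppose that the noise has continuous paths. For a smooth $f$ with compact support in $(-T,T)$, set $U(y)=\int(\dot f y_1-fy_2)\,dt$. Integration by parts gives $U(x)=-2\int f\dot q\,dt$ and $U(Rx)=0$. For small real $\xi$, therefore,

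$$\frac{\mathbb E\,e^{i\xi U(y)}}{\mathbb E\,e^{i\xi U(Ry)}}=\mathbb E\exp\Big(-2i\xi\int f\dot q\,dt\Big). \tag{5}$$

For bounded signals, this determines the law of the velocity process. The formula works because a linear constraint makes the transform of the reversed signal equal to one. General signals obey no such constraint. However, it will be enough for the two transforms to have no complex zeros in common along typical lines.

### 3.3 General non-reversible processes

Adding an independent, bounded, reversible process to $x$ preserves compatibility. Among arbitrary processes, we must therefore look for the simplest compatible signal. On a finite grid, we measure complexity by a Gaussian version of the logarithmic Mahler measure:

$$\mathcal M(x')=\mathbb E_g\log|\Phi_{x'}(g)|,\qquad g\text{ standard complex normal in }\mathbb C^{NL}. \tag{6}$$

For bounded $x'$, this quantity is finite, nonnegative and unchanged by deterministic shifts (Appendix B).

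Let $\gamma$ be any Gaussian measure of full support on $C_0(\mathbb R^M,\mathbb R^N)$, the space of continuous readouts vanishing at infinity. It may have any mean and arbitrarily small variance. Both $M\ge1$ and $N\ge1$ are arbitrary.

**Theorem 1.** *Let $z$ be a process on a finite symmetric grid such that*

- *(A1) $z$ is not reversible;*
- *(A2) no two consecutive samples of $z$ are independent.*

*Then, for $\gamma$-almost every $h$ and every noise in Eq. 1, each bounded $x'$ compatible with $y$ satisfies*

$$\mathcal M(x')\ge\mathcal M(x),$$

*with equality if and only if $x'-\mathbb Ex'\overset{d}{=}x-\mathbb Ex$.*

The minimization uses no knowledge of $M$, $h$, $\gamma$, the latent dynamics or the noise law. In Appendix A, we prove that no zero cancels in the ratio $\Phi_x(\xi u)/\Phi_x(\xi Ru)$, for almost every $h$ and $u$. Every compatible signal must then carry all the zeros of the true one, and $\mathcal M$ charges for each extra zero (Appendix B). This also explains the failure in Section 2, since a Gaussian transform has no zeros.

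For stationary continuous processes, (A1) is the only condition that matters.

**Corollary 2.** *Let $z$ be stationary on $\mathbb R$ with continuous paths.*

*(i) If $z$ is not reversible, then for $\gamma$-almost every $h$, the conclusion of Theorem 1 holds on the grid $2^{-j}\mathbb Z\cap[-j,j]$ for all large $j$. Hence the law of the whole process $x-\mathbb Ex$ is recovered from that of $y$, for every noise in Eq. 1.*

*(ii) If $z$ is reversible, then no rule recovers this law under all such noises for two readouts that give different centered laws.*

The principle also yields an estimator. Suppose that we know a bound $B\ge\sup|h|$ and observe $J$ independent trials, with empirical characteristic function $\widehat\varphi_J$. For a candidate law $\nu$, define

$$Q_J(\nu)=\mathbb E_u\big|\widehat\varphi_J(u)\Phi_\nu(iRu)-\widehat\varphi_J(Ru)\Phi_\nu(iu)\big|^2,\qquad u\sim\mathcal N(0,I_{NL}). \tag{7}$$

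Let $\nu_J$ minimize $\mathcal M$ among the laws bounded by $B$ that satisfy $Q_J(\nu)\le J^{-1/2}$.

**Corollary 3.** *Under (A1) and (A2), for $\gamma$-almost every $h$ and every noise in Eq. 1, almost surely $\nu_J$ exists for all large $J$ and its centered version converges weakly to the law of $x-\mathbb Ex$.*

### 3.4 Autonomous systems

A **flow model** of dimension $m$ consists of a $C^1$ vector field $F'$ on $\mathbb R^m$, a $C^1$ readout $h'$, and a law for the state $z'(0)$. This law has compact support within the open set of states whose solution exists on $[-T,T]$. The signal is $x'(t)=h'(z'(t))$, where $\dot z'=F'(z')$.

We call the model **observable** if, on a Borel set of initial states of probability one:

- the even part $x'+Rx'$ of the path determines $z'(0)$;
- the derivative of the path $x'$ with respect to $z'(0)$ is injective.

Every flow model whose readout is an injective immersion is observable. This includes any loading matrix of full column rank.

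Fix $m\ge M$, and put $\Lambda=2m+2$ and $D=\Lambda(4\Lambda M+2)$. Let $F_0$ be a $C^\infty$ vector field on $\mathbb R^M$ and $h_0$ a $C^\infty$ readout. We perturb one of them by a polynomial map $\theta$ of degree at most $D$:

- **(a)** any flow, generic readout: $F=F_0$ and $h=h_0+\theta$;
- **(b)** generic flow, linear readout: $F=F_0+\theta$, and $h=h_0$ is linear and nonzero.

**Theorem 4.** *In either case, Lebesgue-almost every $\theta$ has the following property. Take any $T>0$, any noise in Eq. 1, and any flow model $(F,h,\pi)$ whose initial law $\pi$ has no atoms and gives no mass to equilibria. This model is observable. Moreover, if the signal $x'$ of any observable flow model of dimension at most $m$ is compatible with $y$, then*

$$x'\overset{d}{=}x+w,\qquad w\text{ independent of }x,\qquad Rw=w\text{ almost surely}. \tag{8}$$

*If, in addition, $y\overset{d}{=}x'+n'$ with $n'$ independent of $x'$, and both $n$ and $n'$ are stationary, then $w$ is constant in time.*

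The competing model need not be generic. The exceptional set of $\theta$ does not depend on $\pi$, which may describe transients, a limit cycle or a fractal attractor. Some offset is unavoidable, because a random constant is itself a stationary reversible process.

Suppose that both models have loading matrices of full column rank and stationary noise. Differentiating Eq. 8 then shows that, on the states visited, the competing flow field consists of translates of the true one in observation space. In this sense, the phase portrait is identified. We prove Theorem 4 in Appendices C and D.

## 4 Examples

### 4.1 Non-reversible GPs seen through tuning curves

Let $z$ have the kernel of Eq. 2, with squared-exponential $f$, $\sigma_1\sigma_2\neq0$, $|\rho|<1$ and any $\alpha\ne0$. By Section 2, a linear readout of both coordinates leaves even the signal variance undetermined. By Corollary 2, a single generic bounded tuning curve has its entire centered law determined. The output of that one channel is non-reversible, although every scalar linear projection of $z$ is reversible.

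### 4.2 Switching dynamics

Let $z$ be a stationary finite-state Markov chain that violates detailed balance. Its consecutive states are not independent, since otherwise they would be exchangeable. Theorem 1 therefore applies on any grid of at least two consecutive times, even if the probability current is arbitrarily small and confined to one cycle.

### 4.3 Oscillators and chaos

Theorem 4(a) applies to the Van der Pol and Lorenz vector fields without modifying them. Theorem 4(b) applies to almost all of their polynomial perturbations of degree at most $D$, with the linear readout of GPFADS. The distractor may occupy the same subspace as the signal, have the same marginal distribution, and have the same power spectrum in every channel.

## 5 Discussion

Non-reversibility was introduced into GP models as a proxy for dynamics. We have shown that it can also serve as an identifying assumption. Under generic nonlinearity, it separates a bounded signal from every independent reversible noise, and recovers the time-symmetric statistics of that signal as well.

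Recovering a function from the uncancelled zeros of a ratio is a classical idea in signal reconstruction from Fourier phase (Hayes et al., 1980). The closest statistical results are those of Delaigle and Hall (2016) and Gassiat et al. (2022), which we discuss in Appendix E. For linear flows, Eq. 4 makes one linear form in two independent variables conditionally symmetric given another. This is the setting of Heyde's (1970) characterization of the Gaussian law, and Theorem 4 can be viewed as a nonlinear counterpart. Our use of generic perturbations follows Takens (1981) and Sauer et al. (1991). Appendix D is inspired by the principle that continuous measures on independent sets convolve like polynomial variables (Varopoulos, 1966).

Our results have several limitations. They recover the law of the signal, and not its realization on each trial. The noise must be reversible jointly across channels, which can fail when a shared input reaches neurons with different delays. Signal-dependent noise is not covered. Corollary 3 provides neither a rate nor an efficient algorithm, and we expect convergence to be slow near reversibility. Finally, some restriction on the readout is necessary in Theorem 1, since a readout can ignore the non-reversible part of the state. We do not know whether genericity can be dropped in Theorem 4 for fully observed bounded flows.

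## Broader impact

Eq. 1 also describes an active process measured against an independent background of equilibrium fluctuations. Our results show that, in principle, a generic bounded signal can then be characterized without a separate recording of the background. In applications, however, non-reversible artifacts such as heartbeat or respiration would be assigned to the signal.

# Appendix

## A A generic signal shares no zeros with its reversal

In this section, we prove the main ingredient of Theorem 1.

**Proposition 5.** *Under (A1) and (A2), for $\gamma$-almost every $h$ and almost every $u\in\mathbb C^{NL}$, the functions $\xi\mapsto\Phi_x(\xi u)$ and $\xi\mapsto\Phi_x(\xi Ru)$ have no common zero in $\mathbb C$.*

We use the following result (Ax, 1971, Theorem 3). Let $f_1,\dots,f_r$ be holomorphic on a connected open subset of $\mathbb C^d$, and linearly independent over $\mathbb Q$ modulo constants. Then

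$$\operatorname{trdeg}_{\mathbb C}\mathbb C(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})\ge r+\operatorname{rank}(df), \tag{9}$$

where the rank is the generic rank of the Jacobian.

### A.1 Finite partitions

Partition $\mathbb R^M$ into nonempty Borel cells numbered $1,\dots,S$, and let $s(z)$ be the cell containing $z$. Each of the finitely many conditions in (A1) and (A2) is witnessed by a measurable rectangle. We can therefore choose the partition so that the process $s(z(t))$ satisfies (A1) and (A2). The same then holds for every finite refinement.

Define two polynomials in $LS$ variables:

$$P(X)=\mathbb E\prod_tX_{t,s(z(t))},\qquad \bar P(X)=\mathbb E\prod_tX_{t,s(z(-t))}.$$

The polynomial $P$ is homogeneous of degree one in each group $X_{t,\cdot}$. A nontrivial factorization would thus split the times into two nonempty sets, one for each factor. Normalizing both factors at the all-ones point $\mathbf 1$ shows that the corresponding sets of cell labels would be independent. Some consecutive times lie in different sets, contradicting (A2).

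Hence $P$ is irreducible, and so is $\bar P$. They are distinct by (A1), and both equal one at $\mathbf 1$. Consequently,

$$\mathcal V=\{P=\bar P=0\}\quad\text{has dimension at most }LS-2. \tag{10}$$

### A.2 Step readouts

**Lemma 6.** *For such a partition, there is no holomorphic function $\xi$ on an open ball of parameters $(u,h_1,\dots,h_S)\in\mathbb C^{NL}\times\mathbb C^{NS}$ such that the matrix $\big(\exp(\xi\,u(t)^\top h_s)\big)_{t,s}$ always lies in $\mathcal V$.*

*Proof.* Suppose that $\xi$ exists. It never vanishes, because $\mathbf 1\notin\mathcal V$. Put $\ell_{ts}=u(t)^\top h_s$ and $f=\xi\ell$.

The image of the polynomial map $\ell$ is the irreducible cone $\mathcal C$ of $L\times S$ matrices of rank at most $N$. Let $e=\dim\mathcal C$, which is also the generic rank of $d\ell$. The map $f$ takes values in $\mathcal C$. Its derivative $df=\xi\,d\ell+\ell\,d\xi$ differs from $\xi\,d\ell$ by a map of rank at most one, so it has generic rank at least $e-1$.

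Let $\delta$ be the dimension of the space of rational matrices $q$ for which $\sum q_{ts}f_{ts}$ is constant. No nonzero complex $q$ makes this sum vanish identically, since the bilinear forms $\ell_{ts}$ are linearly independent. Two independent rational relations could be combined to give such a $q$. Thus $\delta\le1$.

If $\delta=1$, the constant is nonzero. Then $f$ lies in a subvariety of $\mathcal C$ that misses the origin, and is therefore proper. In either case, $\operatorname{trdeg}\mathbb C(f)\le e-\delta$. Together with Eq. 10, this gives

$$\operatorname{trdeg}\mathbb C(f,\exp f)\le(e-\delta)+(LS-2).$$

On the other hand, we can choose $LS-\delta$ entries of $f$ that are linearly independent over $\mathbb Q$ modulo constants. An omitted entry is an affine function of these, so the Jacobian rank is unchanged. Eq. 9 gives the lower bound $(LS-\delta)+(e-1)$, a contradiction. ∎

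### A.3 From step readouts to Gaussian readouts

Let $\mathcal B$ be the Banach space of bounded Borel maps $\mathbb R^M\to\mathbb C^N$. For $(h,u)\in\mathcal B\times\mathbb C^{NL}$, define

$$\phi(\xi;h,u)=\mathbb E\exp\Big(\xi\sum_tu(t)^\top h(z(t))\Big).$$

Define $\bar\phi$ in the same way, with $z(-t)$ in place of $z(t)$. Both functions are jointly holomorphic. We give the real separable space $\Theta=C_0(\mathbb R^M,\mathbb R^N)\times\mathbb C^{NL}$ the product of $\gamma$ and the standard complex normal law.

**A local resultant.** Fix an integer $r\geq1$ and a point $(h_*,u_*)\in\Theta$. Choose a circle about zero, of radius greater than $r$, on which $\phi(\cdot;h_*,u_*)$ does not vanish. Choose a product of open balls $\mathcal U\subset\mathcal B\times\mathbb C^{NL}$, centered at $(h_*,u_*)$, for which $|\phi|$ stays bounded below on this circle.

The number of zeros $\xi_i$ of $\phi$ inside the circle, counted with multiplicity, is constant on $\mathcal U$. Put

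$$\Delta(h,u)=\prod_i\bar\phi(\xi_i;h,u).$$

By Newton's identities, $\Delta$ is a polynomial in the contour integrals $\oint\bar\phi^{\,j}\,\partial_\xi\phi/\phi\,d\xi$. It is therefore holomorphic on $\mathcal U$. By dominated convergence, it is also continuous along sequences of readouts in $\mathcal U$ that converge almost everywhere for the measure $\sum_t\operatorname{law}(z(t))$.

A common zero with $|\xi|\le r$ forces $\Delta=0$. For each $r$, countably many sets $\mathcal U$ cover $\Theta$. It thus suffices to prove that $\{\Delta=0\}$ is null in $\mathcal U\cap\Theta$.

**The resultant is not identically zero.** Suppose that $\Delta$ vanishes on $\mathcal U\cap\Theta$. By the identity theorem, it vanishes for all complex-valued $C_0$ readouts in $\mathcal U$. By Lusin's theorem, applied to $h-h_*$, every Borel readout in the ball is an almost-everywhere limit of these. Hence $\Delta$ vanishes on all of $\mathcal U$.

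Now refine the partition of Appendix A.1 until some step readout lies in the ball. Then $\Delta$ vanishes on an open set of parameters $(u,h_1,\dots,h_S)$. Near a point of this set where the number of distinct zeros $\xi_i$ is maximal, their multiplicities are constant and they depend holomorphically on the parameters. One factor $\bar\phi(\xi_i;h,u)$ must vanish identically on a small ball there. This contradicts Lemma 6.

**Its zero set is null.** Our Gaussian measure on $\Theta$ has full support, so there is a sequence of Cameron–Martin vectors $e_j$ that is dense in $\Theta$. At any zero of $\Delta$ in the connected set $\mathcal U\cap\Theta$, some homogeneous Taylor term is nonzero. That term is nonzero at some $e_j$.

The zero set is thus covered by the Borel sets on which $\Delta=0$ but some derivative of $\Delta$ along $e_j$ is nonzero. The $j$th set meets every line parallel to $e_j$ in countably many points. The conditional laws on these lines are nondegenerate Gaussians, so each set is null. Fubini's theorem completes the proof of Proposition 5. ∎

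## B The variational principle and its consequences

For bounded $x'$, Jensen's formula gives

$$m_{x'}(u):=\frac1{2\pi}\int_0^{2\pi}\log|\Phi_{x'}(e^{i\omega}u)|\,d\omega=\sum_{\xi:\,\Phi_{x'}(\xi u)=0}\log^+\frac1{|\xi|}, \tag{11}$$

with zeros counted with multiplicity. Thus $0\le m_{x'}(u)\le C\|u\|$, where $C$ depends only on the bound and the grid. By rotation invariance, $\mathcal M(x')=\mathbb E\,m_{x'}(g)$. Deterministic shifts do not change the zeros, so they do not change $\mathcal M$.

If uniformly bounded laws converge weakly, their transforms converge locally uniformly. By Hurwitz's theorem, Eq. 11 and dominated convergence, $\mathcal M$ is weakly continuous on such laws.

**Proof of Theorem 1.** Take $h$ as in Proposition 5, and let $x'$ be compatible. For almost every $u$, Eq. 3 shows that each zero of $\Phi_x(\xi u)$ is a zero of $\Phi_{x'}(\xi u)$, with at least the same multiplicity. Eq. 11 then gives $\mathcal M(x')\ge\mathcal M(x)$.

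If equality holds, then for almost every $u$ we have $m_{x'}(ru)=m_x(ru)$ for all integers $r\ge1$. The two functions of $\xi$ therefore have the same zeros. Both are of exponential type and equal one at zero, so Hadamard's factorization theorem yields

$$\Phi_{x'}(\xi u)=e^{c\xi}\,\Phi_x(\xi u).$$

Differentiating at zero gives $c=\sum_tu(t)^\top\mathbb E[x'(t)-x(t)]$. The centered transforms agree almost everywhere, and hence everywhere. The converse follows from shift invariance. ∎

**Proof of Corollary 2.** For (i), path continuity implies that non-reversibility is witnessed at finitely many dyadic times. Thus (A1) holds for large $j$. Also, $z(0)$ is not deterministic, so $f(z(0))$ has positive variance for some bounded continuous $f$. Its covariance with $f(z(\tau))$ tends to this variance as $\tau\to0$. By stationarity, (A2) holds for large $j$. We apply Theorem 1 to each of these countably many grids.

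For (ii), let $\tilde z$ be an independent copy of $z$. The process $h(z)+\tilde h(\tilde z)$ satisfies Eq. 1 with either term as the signal and the other as the noise. ∎

**Proof of Corollary 3.** Let $\varepsilon_J$ be the $L^2(\mathcal N(0,I))$ distance between $\widehat\varphi_J$ and the characteristic function of $y$. The summands of $\widehat\varphi_J$ are independent and bounded, so $\mathbb E\varepsilon_J^6=O(J^{-3})$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $4\varepsilon_J^2\le J^{-1/2}$ for all large $J$.

Let $Q$ be Eq. 7 with the true characteristic function. It is weakly continuous and vanishes exactly on compatible laws. Moreover, $|\sqrt{Q_J}-\sqrt Q|\le2\varepsilon_J$ uniformly in $\nu$. The true law is therefore eventually feasible, and a minimizer exists by compactness.

Every limit point $\nu$ of the minimizers satisfies $Q(\nu)=0$ and $\mathcal M(\nu)\le\mathcal M(x)$. By Theorem 1, its centered version is the law of $x-\mathbb Ex$. ∎

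## C Generic independence of tangent paths

Let $E=C([-T,T],\mathbb R^N)$. Let $\Omega$ be the open set of non-equilibrium states whose solution exists on $[-T,T]$, and let $\Gamma(z)\in E$ be the signal generated from $z\in\Omega$.

A *signed state* is a point $p\in\mathcal P=\Omega\times\{+,-\}$. Its path $[p]$ is defined by

$$[z,+]=\Gamma(z),\qquad[z,-]=R\Gamma(z).$$

We write $A_p:\mathbb R^M\to E$ for the derivative of $[p]$ in $z$, and $\bar p$ for $p$ with its sign changed.

**Lemma 7.** *For almost every $\theta$ in (a) or (b), and every $T>0$:*

*(i) if $p_1,\dots,p_k$ are distinct, $k\le\Lambda$ and $\sum_iA_{p_i}v_i=0$, then all $v_i$ vanish;*

*(ii) $\Gamma+R\Gamma$ is injective on $\Omega$.*

*Proof.* We retain one component of $h$, choosing a nonzero one in case (b). Let $\mathcal L$ denote differentiation along $F$.

Group a relation in (i) by its distinct base points $z_1,\dots,z_l$, with vectors $v_i^+$ and $v_i^-$ (zero if absent). Its $j$th time derivative at zero is

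$$\sum_i d(\mathcal L^jh)(z_i)\,\big(v_i^++(-1)^jv_i^-\big)=0.$$

If the relation is nontrivial, then for one parity of $j$ the vectors $u_i=v_i^++(-1)^jv_i^-$ are not all zero. Normalize $(u_1,\dots,u_l)$ to unit length, and keep the $2\Lambda M$ equations of that parity with $1\le j\le4\Lambda M$. These equations do not involve $T$.

We claim that they define a submersion in $\theta$, wherever the $z_i$ are distinct and $F(z_i)\neq0$. Choose $i$ with $u_i\ne0$. By Hermite interpolation, polynomials of degree at most $D$ can change the jet of order $4\Lambda M+1$ at $z_i$ arbitrarily, while fixing the jets at the other points. The highest derivative of the perturbed map at $z_i$ enters equation $j$ through

$$d^{j+1}h(z_i)[u_i,F,\dots,F]\quad\text{in (a)},\qquad h\big(d^jF(z_i)[u_i,F,\dots,F]\big)\quad\text{in (b)},$$

with $F$ evaluated at $z_i$. This derivative does not enter the equations with smaller $j$. A symmetric product of nonzero vectors is nonzero, so we obtain a triangular system with nonzero diagonal. This proves the claim.

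The variables $(z_i,u_i)$ have dimension at most $2\Lambda M-1$, which is less than the number of equations. The solution manifold thus has smaller dimension than the space of $\theta$, and its projection to that space is null. A finite union over $l$ and the two parities proves (i).

For (ii), apply the same argument to the $2M+1$ equations

$$\mathcal L^{2j}h(z_1)=\mathcal L^{2j}h(z_2),\qquad 1\le j\le2M+1,$$

in the $2M$ variables $z_1\ne z_2$. The leading terms at $z_1$ are now $d^{2j}h[F,\dots,F]$ in (a) and $h(d^{2j-1}F[F,\dots,F])$ in (b). ∎

In particular, the true model in Theorem 4 is observable.

## D Uniqueness among flow models

We now prove the rest of Theorem 4, for any $\theta$ satisfying Lemma 7. We first show that each path of the competing model contains a path of the true model as a summand. We then show that a second such summand would contradict observability.

Call the image of an open ball of dimension at most $m$ under a $C^1$ embedding into $E$ a *patch*. Let $\nu$ be the law of $x'$. By observability, $\nu$ is carried by a Borel set $Y\subset E$ that is covered by countably many patches, and whose elements have distinct even parts.

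Let $\lambda$ be the law on $\mathcal P$ of a state drawn from $\pi$ with an independent uniform sign. We say that a random tuple $p\in\mathcal P^k$ is *free given* $w$ if its conditional law given $w$ is almost surely absolutely continuous with respect to $\lambda^k$. We use three elementary rules.

1. Freedom survives conditioning on an event, or any absolutely continuous change of probability. It also survives replacing $w$ by a function of $w$.
2. If $p$ is free given $w$, then any subtuple is free given $w$ and the other entries.
3. If $q$ is free given $w$, and the conditional law of $p$ given $w$ is purely atomic, then $q$ is free given $(w,p)$.

### D.1 An exchange lemma

**Lemma 8.** *Let $p,q\in\mathcal P$ and $r,w\in E$ be random, with $p\ne q$ and*

$$[p]+r=[q]+w$$

*almost surely. Suppose that $p$ is free given $r$, that $q$ is free given $w$, and that $w$ lies in a countable union of patches. Then the conditional law of $p$ given $w$ is almost surely purely atomic.*

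*Proof.* We may condition on $w$ lying in one patch $Y_0$. For fixed $r$, the set

$$\{(p,q):[p]+r-[q]\in Y_0\}$$

has only countably many isolated points. Since $p$ has no atoms given $r$, our pair is almost surely a limit of other pairs in this set. Take the differences of the corresponding points of $Y_0$, divide by the distances between the pairs, and pass to a subsequence. We obtain

$$A_pv-A_qv'\in T_wY_0\quad\text{for some }(v,v')\ne0, \tag{12}$$

where $T_wY_0$ is the tangent space.

Suppose that the conclusion fails. Fix a typical $w$ for which the conditional law of $p$ has a non-atomic part, and condition further on $p$ not being an atom. Both $p$ and $q$ now have non-atomic laws. Draw $m+1$ independent pairs from their joint law. Almost surely, the resulting $2m+2=\Lambda$ signed states are distinct, and each pair satisfies Eq. 12. By Lemma 7(i), the corresponding $m+1$ tangent vectors are linearly independent. This contradicts $\dim T_wY_0\le m$. ∎

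### D.2 Expansions of maximal order

A *$k$-expansion* is a random tuple $(w,p_1,\dots,p_k)$ such that $p$ is free given $w$, and the law of its *sum* $w+\sum_i[p_i]$ is absolutely continuous with respect to $\nu$.

**The remainder $w$ lies in countably many patches.** For almost every $w$, the set $\{p:w+\sum_i[p_i]\in Y\}$ has positive $\lambda^k$-measure. An independent sequence drawn from $\lambda^k$ almost surely meets it. By Fubini's theorem, some fixed sequence meets it for almost every $w$. Thus $w$ lies in countably many translates of $Y$.

**The order is at most $m$.** Otherwise, absorbing some entries into $w$ gives an expansion of order $m+1$. For some fixed $w$ and some patch $Y_0$, the set $\{p:w+\sum_i[p_i]\in Y_0\}$ has positive measure. By Fubini's theorem, it contains a tuple with distinct entries that is non-isolated in each coordinate slice. The tangent space at the sum then contains vectors $A_{p_i}v_i$ with $v_i\ne0$ for all $i$. These $m+1$ vectors are independent by Lemma 7(i), a contradiction.

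**A 1-expansion exists.** Let $\pi_+$ and $\pi_-$ be the copies of $\pi$ on $\mathcal P$ with signs $+$ and $-$. Gluing the two sides of Eq. 4 along their common sum gives random variables satisfying

$$[a]+b=[c]+d,\qquad(a,b)\sim\pi_+\otimes R\nu,\qquad(c,d)\sim\pi_-\otimes\nu. \tag{13}$$

Apply Lemma 8 with $(p,r,q,w)=(c,d,a,b)$. By rule 3, $a$ is free given $(b,c)$. It is therefore free given

$$w_0:=b-[c]=d-[a].$$

Hence $(w_0,a)$ is a 1-expansion with sum $d$.

From now on, let $k$ be the largest order of any expansion, so that $1\le k\le m$.

**Lemma 9.** *If a $k$-expansion $(w,p)$ and a 1-expansion $(w',q)$ have the same sum almost surely, then $q\in\{p_1,\dots,p_k\}$ almost surely.*

*Proof.* Otherwise, condition on the event that $q$ differs from every $p_i$. For each $i$, Lemma 8 applies to

$$[p_i]+\Big(w+\sum_{j\ne i}[p_j]\Big)=[q]+w'.$$

Each $p_i$, and hence the whole tuple $p$, is purely atomic given $w'$. By rules 3 and 1, $q$ is free given

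$$w''=w'-\sum_i[p_i]=w-[q].$$

Redraw $p$ from its conditional law given $w$, conditionally independently of $(w'',q)$, and call the result $\tilde p$. Then $(q,\tilde p)$ is free given $w''$. The sum $w''+[q]+\sum_i[\tilde p_i]$ has the same law as $w+\sum_i[p_i]$. We have constructed a $(k+1)$-expansion, contradicting maximality. ∎

### D.3 The maximal order is one

**Lemma 10.** *We have $k=1$, and the remainder of every 1-expansion is almost surely even.*

*Proof.* Take any $k$-expansion, and let $\kappa$ be the average of the laws of its remainder and its reversed remainder. Consider the image of $\kappa\otimes\lambda^k$ under the sum map. Remove from $Y$ a $\nu$-null set carrying the singular part of this image, and call what is left $Y^*$. Define

$$\mathcal A=\Big\{(w,p):w+\sum_i[p_i]\in Y^*\Big\}.$$

The given expansion lies in $\mathcal A$ almost surely, and its law is absolutely continuous with respect to $\kappa\otimes\lambda^k$. So $\mathcal A$ has positive measure, and the normalized restriction of $\kappa\otimes\lambda^k$ to $\mathcal A$ is itself a $k$-expansion.

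*An exchange rule.* Draw $(w,p)$ from this restriction and let $d$ be its sum. Then draw $(a,b,c)$ from their conditional law given $d$ in Eq. 13. The resulting law of $(a,b,c,d)$ is absolutely continuous with respect to the original one. Thus $Rb\in Y^*$ almost surely, and $(d-[a],a)$ is a 1-expansion. Moreover, $c=(z,-)$ has law $\pi_-$ and is independent of $(w,p)$.

By Lemma 9, $a=p_i$ for some $i$. Reversing the identity $b=d+[c]-[a]$ gives, for $(\kappa\otimes\lambda^k\otimes\pi)$-almost every $(w,p,z)$,

$$(w,p)\in\mathcal A\ \Longrightarrow\ \big(Rw,(\bar p_j)_{j\ne i},(z,+)\big)\in\mathcal A\ \text{ for some }i. \tag{14}$$

*Labels.* Now draw $w\sim\kappa$ and $z_1,z_2,\dots\sim\pi$, all independently. A *label* of a $k$-element set $V\subset\mathbb N$ is a choice of $\tilde w\in\{w,Rw\}$ and signs $(\epsilon_i)_{i\in V}$ such that $(\tilde w,(z_i,\epsilon_i)_{i\in V})\in\mathcal A$. The following three statements hold almost surely.

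- Each set has at most one label. Indeed, all choices give paths with the same even part, so it suffices to check that distinct choices give distinct paths. This is clear if the signs agree. If they differ at $i$, equality would prescribe $\Gamma(z_i)-R\Gamma(z_i)$ in terms of the other variables. That has probability zero, since $\Gamma-R\Gamma$ is an immersion by Lemma 7(i) and so has countable fibers.
- Given a labeled set and any new index, some old index can be exchanged for the new one. The new set is labeled, with $\tilde w$ reversed and all retained signs flipped. This follows from Eq. 14, the $R$-invariance of $\kappa$, and countability.
- If the section $\mathcal A_w$ has positive measure, some set is labeled. This follows by considering disjoint blocks of $k$ indices.

*A Ramsey argument.* Fix an outcome with these properties and a labeled set $V_0$. Apply the infinite Ramsey theorem once for each subset $B\subseteq V_0$. We obtain an infinite set $U$, disjoint from $V_0$, with the following property. For each $B$, the label of $B\cup V$, or its absence, is the same for all $V\subset U$ of size $k-|B|$. Here the signs on $V$ are read in increasing order of index.

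Choose $B$ of smallest size for which these sets are labeled. Exchanging an index of $U$ into $V_0$ shows that $|B|<k$. Now exchange a further index of $U$ into $B\cup V$. By minimality, the removed index is not in $B$. The new set therefore has the same form and the same label. Yet the exchange reverses $\tilde w$ and flips every sign on $B$. It follows that $Rw=w$ and $B=\varnothing$.

All $k$-element subsets of $U$ thus carry the same ordered list of signs. If $k\ge2$, choose $V\subset U$ and a new index of $U$ lying between the first two elements of $V$. If the exchange removes the first element, the second sign in the list is flipped. Otherwise, the first sign is flipped. Both are impossible, so $k=1$.

We have also shown that $Rw=w$ for $\kappa$-almost every $w$ whose section $\mathcal A_w$ has positive measure. This covers the remainder of the expansion we started with. ∎

### D.4 Conclusion

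By Lemma 10, $Rw_0=w_0$. It remains to show that $w_0$ is independent of $a$.

Take two copies of any 1-expansion, conditionally independent given their common sum. By Lemma 9, they coincide. Every 1-expansion is therefore a measurable function of its sum. In particular, $(w_0,a)$ is a function of $d$, and so is independent of $c$.

It follows that $(Rw_0,\bar c)$ is a 1-expansion with sum $Rb$. Hence $w_0$ is also a function of $b$, and so is independent of $a$. The identity $d=[a]+w_0$ now proves Eq. 8.

Finally, suppose that $x+n\overset{d}{=}x'+n'$ with stationary noises. Then $\Phi_w(iu)=\Phi_n(iu)/\Phi_{n'}(iu)$ near zero, on every finite set of times. Since $w$ is bounded, this determines its law. In particular, $(w(s),w(t))$ has the same law as $(w(-\tau),w(\tau))$, where $\tau=(t-s)/2$. The latter two values are equal almost surely. By continuity, $w$ is constant in time. ∎

## E Relation to Delaigle and Hall (2016) and Gassiat et al. (2022)

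Delaigle and Hall consider a scalar signal with unknown noise that is symmetric in *amplitude*. The noise cancels from the phase of the characteristic function, and they select the law of least variance with the observed phase. Eq. 3 is the analogue of this cancellation for symmetry in *time*. Their method relies on the target being the unique variance minimizer. Theorem 1 instead derives the minimality of the true signal, for a different functional, from (A1) and (A2) alone. The latent law is fixed and otherwise arbitrary, and the same readout acts at every time. The law of the signal is thus far from generic among laws on $\mathbb R^{NL}$, and this is the difficulty addressed in Appendix A.

Gassiat et al. prove identifiability up to translation when the noise splits into two independent blocks. They require the signal to have tails lighter than Gaussian and to satisfy an explicit dependence condition. Our use of analytic continuation, and the form of the contrast in Eq. 7, follow their approach. They cover unbounded signals and obtain convergence rates, which we do not.

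Neither noise class contains the other. For time series, however, reversible noise includes every independent and identically distributed sequence, every stationary scalar GP, every stationary Markov process in detailed balance, and all independent sums and pointwise functions of these. Such processes generally admit no split into independent blocks, and our results apply to all of them.
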